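# Double Averaging With a Known Horizon: Recursive Estimation Within (log n)/n of Local Maximum Likelihood, and the Minimax Deficiency of Scalar Root Finding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaging both the iterates and the observations of a stochastic approximation gives the same limit law as averaging the iterates alone. We show that it achieves much more when the sample size $n$ is known. With a gain that falls like $1/t$ and then rises like $1/(n-t)$, the estimate lies within $O((\log n)/n)$ of the off-line estimate in every $L^q$. The algorithm evaluates one score per observation and uses no gain matrix. We assume a compact convex constraint set on which the mean field points strongly toward an interior root, a large enough gain constant, and smooth, geometrically mixing noise with all moments. The result applies, near the true parameter, to regular hidden Markov models and autoregressions with Markov regime that have positive transition probabilities and all moments. For independent data and a smooth, strongly monotone mean field, the excess mean-square error is $O((\log n)^2/n^2)$. Finally, we consider scalar root finding in Gaussian noise, when the mean field has $\nu$ bounded derivatives and slope bounded away from zero. For $\nu=2$, no sequential procedure improves the order $(\log n)/n$. For $\nu\ge3$, the minimax number of wasted observations has exact order $(\log n)^{\nu/(\nu-1)}$.**

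***Index Terms*—Averaging, deficiency, hidden Markov model, minimax lower bound, recursive estimation, stochastic approximation.**

## I. Introduction

A recursive estimator uses each observation once and then discards it. This paper asks how much accuracy is lost by doing so, relative to an off-line estimator that keeps the whole record. The question matters for hidden Markov models (HMMs) and autoregressive (AR) models with Markov regime, where each off-line iteration requires a new pass of a filter through the data.

Recursive maximum-likelihood estimation (RMLE) for HMMs was analyzed by LeGland and Mevel [15] and later by Tadić [24]. Krishnamurthy and Yin [12] treated AR models with Markov regime. To obtain efficiency without estimating a gain matrix, they adopted Bather's scheme [1], which averages both iterates and observations; see also [20], [21], [25]. Its limit law is that of Polyak–Ruppert averaging [18], [19]. Simulations in [12] suggested a further benefit from the second average, but a first-order limit theorem cannot detect one.

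Higher-order terms have since been studied mainly for stochastic gradient methods with independent data. For iterate averaging, Moulines and Bach [17] bounded the root-mean-square error by the efficient term plus $O(n^{-2/3})$; see also [8]. Li, Mou, Wainwright, and Jordan [16] obtained an excess mean-square error $O(n^{-3/2})$ by variance reduction. Sheshukova *et al.* [22] obtained a root-mean-square remainder $O(n^{-3/4})$ by extrapolation with a known horizon, and report this exponent as the best known for first-order methods. Both of these methods evaluate each observation at two parameter values. For approximation by the limiting Gaussian law over convex sets, averaged stochastic gradient attains the rate $n^{-1/4}$ [23]; see [5] for linear recursions.

Our contributions are the following.

1) In Section III we give Bather's algorithm a gain that rises again before the known horizon $n$. Under the stability, mixing, and moment conditions A1)–A3), its distance from the off-line estimate is $O((\log n)/n)$. For independent data with nonsingular noise covariance, the Gaussian approximation holds at rate $n^{-1/2+\delta}$ for every $\delta>0$.

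2) In Section IV we verify these conditions near the true parameter for models satisfying C1)–C3). The filter is the one used in practice, driven by the changing estimates.

3) In Section V we prove that the excess mean-square error is $O((\log n)^2/n^2)$ for independent data and a strongly monotone $C^3$ mean field.

4) In Section VI we consider all sequential procedures for scalar root finding in Gaussian noise. We find the exact order of the minimax remainder for $\nu\ge2$ bounded derivatives, and of the minimax deficiency for $\nu\ge3$.

Unlike [16], [17], and [22], we use a compact constraint set, assume moments of all orders, and do not track the dependence of constants on dimension or conditioning.

Several ideas come from earlier work. Spreading an accumulated error over the remaining time, at logarithmic cost, is a device from revenue management [11]. The logarithmic cost of adaptive designs goes back to Lai and Robbins [14]. We handle dependent noise by the methods of [3] and [13]. The lower bound uses weighted Bayesian information inequalities in the spirit of [4] and [9]. Second-order terms governed by the smoothness of a nuisance function also occur in off-line semiparametric estimation [6].

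## II. Problem Formulation

### A. Signal Model and Recursive Score

Let $\{X_t\}$ be a Markov chain on $\{1,\dots,r\}$ with transition matrix $A(\varphi^*)$, where $\varphi^*\in\mathbb R^p$ is unknown. Put $Z_t=(Y_t,\dots,Y_{t-d})$. Given the chain and the earlier observations, $Y_t$ has density $f_{X_t}(Z_t;\varphi^*)$. The HMM is the case $d=0$.

With $f=(f_1,\dots,f_r)'$, define
$$
\Lambda(z,u;\varphi)=\log f(z;\varphi)'u,\qquad
\Psi(z,u;\varphi)=\frac{A(\varphi)'\operatorname{diag}(f(z;\varphi))\,u}{f(z;\varphi)'u}.
$$
Given estimates $\varphi_1,\varphi_2,\dots$, the prediction filter, its derivative, and the recursive score are
$$
u_{t+1}=\Psi,\qquad w_{t+1}=(\partial_u\Psi)w_t+\partial_\varphi\Psi,\qquad
S_t'=(\partial_u\Lambda)w_t+\partial_\varphi\Lambda. \tag{1}
$$
The right sides are evaluated at $(Z_t,u_t;\varphi_t)$, with $u_1$ uniform and $w_1=0$. Write $s_t(\varphi)$ for the value of $S_t$ when every $\varphi_k$ equals $\varphi$. Then $\sum_{t\le n}s_t$ is the gradient of the conditional log likelihood.

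*Notation:* Throughout, $G$ is a compact convex set with $\varphi^*$ in its interior, and $\Pi_G$ is Euclidean projection onto it. The $C^2(G)$ norm is $|\cdot|_G$, and the $L^q$ norm is $\|\cdot\|_q$. A bar denotes a running mean: $\bar b_t=t^{-1}\sum_{k\le t}b_k$, with $\bar b_0=0$. Constants $C$ and $\rho\in(0,1)$ may change between occurrences and may depend on $q$, but not on $t$ or $n$. We write $x_t=O_*(a_t)$ if $\|x_t\|_q\le C_qa_t$ for every finite $q\ge2$.

### B. The Algorithm

Fix $\varphi_1\in G$ and $T_0=0$. For $t\ge1$, set
$$
\tilde\varphi_{t+1}=\bar\varphi_t+\varepsilon_t(T_{t-1}+S_t),\qquad
\varphi_{t+1}=\Pi_G\tilde\varphi_{t+1},\qquad
T_t=\frac{\varphi_{t+1}-\bar\varphi_t}{\varepsilon_t}. \tag{2}
$$
The estimate is $\bar\varphi_n$. With the reflection term $M_t=(\varphi_{t+1}-\tilde\varphi_{t+1})/\varepsilon_t$, we have
$$
T_n=\sum_{t=1}^n(S_t+M_t). \tag{3}
$$
Thus (2) is the algorithm of [12, Sec. IV], with the reflection terms included in the accumulated score. Apart from computing $S_t$ and projecting, it needs $O(p)$ memory and $O(p)$ operations per step.

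Call the gains *admissible* if $\varepsilon_t=c/\ell_t$, where $\ell_1=1$, $\ell_t\ge1$, $|\ell_{t+1}-\ell_t|\le1$, and $\ell_t/t$ is nonincreasing. Constants below may depend on $c$, but not on the sequence $\{\ell_t\}$. Our main choice is
$$
\varepsilon_t=\frac{c}{\min\{t,\ \max(n-t,1)\}}. \tag{4}
$$

*Remark 2.1:* The off-line estimate makes a sum of scores vanish. Algorithm (2) acts as a feedback law on the running sum $T_t$, and keeps it of order $\varepsilon_t^{-1/2}$. The error from evaluating scores at moving points is of order $\sum_t\varepsilon_t$. For decreasing gains, these two quantities cannot both be $o(n^{1/3})$ at time $n$. However, the first involves only the *last* gain. With (4) it is bounded, while the second is logarithmic.

## III. Second-Order Accuracy of Double Averaging

This section applies to any recursion of the form (2). Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration with conditional expectations $E_t$. Suppose that $S_t$ and the random field $s_t:G\to\mathbb R^p$ are $\mathcal F_t$-measurable. Assume the following for every $q\ge2$.

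A1) There are $h\in C^2(G)$ and $\lambda>0$ such that $h(\varphi^*)=0$ and
$$\langle h(\varphi),\varphi-\varphi^*\rangle\le-\lambda|\varphi-\varphi^*|^2,\qquad\varphi\in G.$$
The gain constant satisfies $c\ge8/\lambda$.

A2) For $0\le k\le t$, we have $\big\|\,|E_{t-k}s_t-h|_G\big\|_q\le C\rho^k$.

A3) We have $\|S_t-s_t(\varphi_t)\|_q\le C\sum_{k<t}\rho^{t-k}\|\varphi_{k+1}-\varphi_k\|_{2q}$.

By *independent data* we mean that the fields $s_t$ are independent and identically distributed, $Es_t=h$, $|s_t|_G=O_*(1)$, and $S_t=s_t(\varphi_t)$. Conditions A2) and A3) then hold automatically.

Put $J=-\nabla h(\varphi^*)$. By A1), $\langle Ju,u\rangle\ge\lambda|u|^2$, so $J$ is invertible. Define
$$
e_t=\varphi_t-\varphi^*,\qquad \Xi_n=\sum_{t=1}^ns_t(\varphi^*),\qquad R_n=nJ\bar e_n-\Xi_n .
$$

### A. Preliminaries

Admissible gains satisfy
$$
\begin{gathered}
\frac{\varepsilon_k}{\varepsilon_t}\le1+|t-k|,\qquad
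|\varepsilon_{t+1}-\varepsilon_t|\le\frac{2\varepsilon_t^2}{c},\\
\varepsilon_{t+1}\ge\varepsilon_t\Big(1-\frac{\varepsilon_t}{c}\Big),\qquad
\frac1{t-1}\sum_{k<t}\sqrt{\varepsilon_k}\le2\sqrt{\varepsilon_t}\quad(t\ge2).
\end{gathered} \tag{5}
$$
The last bound follows from $\varepsilon_k\le t\varepsilon_t/k$ and $\sum_{k<t}k^{-1/2}\le2\sqrt{t-1}-1$.

Eliminating $T_{t-1}$ from (2) gives
$$
\tilde\varphi_{t+1}=\varphi_t+\varepsilon_tS_t+\beta_t(\varphi_t-\bar\varphi_{t-1}),\qquad |\beta_t|\le2\varepsilon_t/c, \tag{6}
$$
where $\beta_1=0$ and $\beta_t=\varepsilon_t/\varepsilon_{t-1}-1+1/t$ for $t\ge2$.

We also use the standard inequality
$$
\|x+y\|_q^2\le\|x\|_q^2+C_q\|y\|_q^2\qquad\text{if }E[y\mid x]=0,\quad q\ge2. \tag{7}
$$
It follows by taking expectations in the Taylor bound
$$|x+y|^q\le|x|^q+q|x|^{q-2}\langle x,y\rangle+C_q(|x|^{q-2}|y|^2+|y|^q)$$
and applying Hölder's inequality.

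*Lemma 3.1:* Assume A1)–A3) and admissible gains. Then $\tilde\varphi_{t+1}-\varphi_t$ and $\varphi_{t+1}-\varphi_t$ are $O_*(\varepsilon_t)$, and
$$
S_t=h(\varphi_t)+m_t(\varphi_t)+V_{t-1}-V_t+O_*(\varepsilon_t). \tag{8}
$$
Here $m_t$ and $V_t$ are $\mathcal F_t$-measurable, $E_{t-1}m_t=0$, and $|m_t|_G$ and $V_t$ are $O_*(1)$. Moreover,
$$
\Big|\sum_{t\le n}(s_t-h-m_t)\Big|_G=O_*(1). \tag{9}
$$

*Proof:* Since $G$ is bounded, A2) and A3) give $S_t=O_*(1)$. The increment bounds follow from (6).

Define
$$v_t=\sum_{k\ge1}E_t(s_{t+k}-h),\qquad m_t=s_t-h+v_t-v_{t-1},\qquad V_t=v_t(\varphi_{t+1}).$$
By A2), $|v_t|_G=O_*(1)$. This gives (9) and the stated properties of $m_t$ and $V_t$. The remainder in (8) is
$$v_t(\varphi_{t+1})-v_t(\varphi_t)+S_t-s_t(\varphi_t),$$
which is $O_*(\varepsilon_t)$ by A3) and (5). □

*Lemma 3.2:* Let the gains be admissible with $c\ge8/\lambda$. Suppose that $0\le b_t\le C$ and that, whenever $\varepsilon_t\le1/(2\lambda)$,
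$$
b_{t+1}^2\le(1-2\lambda\varepsilon_t)b_t^2+\frac{4\varepsilon_t}{c}\,b_t(b_t+\bar b_{t-1})+C\big(\varepsilon_t^{3/2}b_t+\varepsilon_t^2\big). \tag{10}
$$
Then $b_t\le K\sqrt{\varepsilon_t}$, where $K$ depends only on $C$ and $\lambda$.

*Proof:* Take $K=\max\{1,\,2C\sqrt\lambda,\,8C/\lambda\}$. The bound is immediate at every index whose gain is at least $1/(4\lambda)$, including $t=1$.

Suppose it holds up to $t$ and that $\varepsilon_{t+1}<1/(4\lambda)$. Then $\varepsilon_t\le1/(2\lambda)$ and $\bar b_{t-1}\le2K\sqrt{\varepsilon_t}$ by (5). Therefore
$$
b_{t+1}^2\le K^2\varepsilon_t\Big(1-2\lambda\varepsilon_t+\frac{12\varepsilon_t}{c}+\frac{2C\varepsilon_t}{K}\Big)
\le K^2\varepsilon_t\Big(1-\frac{\lambda\varepsilon_t}{4}\Big)\le K^2\varepsilon_{t+1}.\qquad\square
$$

*Lemma 3.3:* Under the conditions of Lemma 3.1, $e_t$ and $\bar e_t$ are $O_*(\sqrt{\varepsilon_t})$. For every $j$, $P(\tilde\varphi_{t+1}\notin G)\le C_j\varepsilon_t^j$. Also $M_t=O_*(\varepsilon_t^2)$.

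*Proof:* Let $\tilde e_t=e_t+\varepsilon_tV_{t-1}$. Projection does not increase the distance to $\varphi^*$, and it moves $\tilde\varphi_{t+1}$ by $O_*(\varepsilon_t)$. Expanding the squares therefore gives
$$
|\tilde e_{t+1}|^2\le|\tilde\varphi_{t+1}-\varphi^*+\varepsilon_{t+1}V_t|^2+O_*(\varepsilon_t^2).
$$
By (5), (6), and (8), the right side equals $|y_t+\varepsilon_tm_t(\varphi_t)|^2+O_*(\varepsilon_t^2)$, where
$$y_t=\tilde e_t+\varepsilon_th(\varphi_t)+\beta_t(e_t-\bar e_{t-1})$$
is $\mathcal F_{t-1}$-measurable. Since $\tilde e_t-e_t=O_*(\varepsilon_t)$, A1) yields
$$
|y_t|^2\le(1-2\lambda\varepsilon_t)|\tilde e_t|^2+\frac{4\varepsilon_t}{c}|\tilde e_t|\big(|\tilde e_t|+|\bar e_{t-1}|\big)+O_*(\varepsilon_t^2).
$$

Put $b_t=\|\tilde e_t\|_q$, which is bounded. By (5), $\|\bar e_{t-1}\|_q\le\bar b_{t-1}+C\sqrt{\varepsilon_t}$. Taking $L^{q/2}$ norms and using (7), we obtain (10). Lemma 3.2 and (5) prove the first assertion.

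It follows that $\tilde\varphi_{t+1}-\varphi^*=O_*(\sqrt{\varepsilon_t})$. As $\varphi^*$ is interior, Markov's inequality gives the probability bound. Finally, $M_t$ is $O_*(1)$ and vanishes when $\tilde\varphi_{t+1}\in G$, so Hölder's inequality gives the last assertion. □

### B. Linear Representation

*Theorem 3.4:* Assume A1)–A3). For admissible gains,
$$
R_n=O_*\Big(\varepsilon_n^{-1/2}+\sum_{t=1}^n\varepsilon_t\Big).
$$
In particular, with the gains (4), for all $n\ge2$ and $q\ge2$,
$$
\Big\|\bar\varphi_n-\varphi^*-\frac1nJ^{-1}\sum_{t=1}^ns_t(\varphi^*)\Big\|_q\le C_q\frac{\log n}{n}. \tag{11}
$$

*Proof:* Substitute (8) into (3), and use (9) at $\varphi^*$. This gives
$$
R_n=\sum_{t\le n}[h(\varphi_t)+Je_t]+\sum_{t\le n}[m_t(\varphi_t)-m_t(\varphi^*)]+\sum_{t\le n}M_t-T_n+O_*\Big(1+\sum_{t\le n}\varepsilon_t\Big). \tag{12}
$$
We apply Lemma 3.3 to each term. The summands of the first sum are bounded by $C|e_t|^2=O_*(\varepsilon_t)$. The second sum is a martingale with increments $O_*(\sqrt{\varepsilon_t})$, so it is $O_*((\sum_t\varepsilon_t)^{1/2})$ by Burkholder's inequality. The third sum is $O_*(\sum_t\varepsilon_t^2)$. Finally,
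$$T_n=(e_{n+1}-\bar e_n)/\varepsilon_n=O_*(\varepsilon_n^{-1/2}).$$
Since $\varepsilon_t\le\varepsilon_1=c$, the first claim follows. For (4), $\varepsilon_n=c$ and $\sum_{t\le n}\varepsilon_t\le C\log n$. □

### C. Comparison With the Off-Line Estimate

An *off-line estimate* is any measurable $\hat\varphi_n\in G$ such that
$$\langle\bar s_n(\hat\varphi_n),\varphi-\hat\varphi_n\rangle\le0\qquad\text{for all }\varphi\in G.$$
Every zero of $\bar s_n$ in $G$ qualifies. So does every maximizer of the likelihood over $G$ in the model of Section II.

*Corollary 3.5:* Under A1)–A3) and with the gains (4), $\bar\varphi_n-\hat\varphi_n=O_*((\log n)/n)$.

*Proof:* Let $\delta_n$ be the $C^1(G)$ norm of $\bar s_n-h$. By (9) and Burkholder's inequality, the derivatives of $\bar s_n-h$ of order at most two are $O_*(n^{-1/2})$ at each point, with uniform constants. Integrate their $q$th powers over $G$ and use the Sobolev embedding $W^{2,q}\subset C^1$ for $q>p$. This gives $\delta_n=O_*(n^{-1/2})$.

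Put $\hat e=\hat\varphi_n-\varphi^*$. By A1) and the definition of $\hat\varphi_n$,
$$\lambda|\hat e|^2\le\langle\bar s_n(\hat\varphi_n)-h(\hat\varphi_n),\hat e\rangle,$$
so $|\hat e|\le\delta_n/\lambda$.

If $\hat\varphi_n$ is interior, then $\bar s_n(\hat\varphi_n)=0$, and Taylor's formula gives $|J\hat e-\bar s_n(\varphi^*)|\le C\delta_n^2$. If it is on the boundary, then $\delta_n$ is bounded away from zero. The same inequality then holds because its left side is at most $C\delta_n$. Hence $\hat e=J^{-1}\Xi_n/n+O_*(1/n)$, and (11) completes the proof. □

*Corollary 3.6:* Assume A1), independent data, and the gains (4). Suppose that $\Sigma=Es_1(\varphi^*)s_1(\varphi^*)'$ is nonsingular. Let $\gamma$ be the centered Gaussian law with covariance $J^{-1}\Sigma(J^{-1})'$. Then, for every $\delta>0$,
$$
\sup_{B\text{ convex}}\big|P(\sqrt n\,\bar e_n\in B)-\gamma(B)\big|\le C_\delta\, n^{-1/2+\delta}.
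$$

*Proof:* For normalized sums of independent, identically distributed vectors with third moments and nonsingular covariance, the Gaussian approximation error over convex sets is $O(n^{-1/2})$ [2]. The $\eta$-neighborhood of the boundary of a convex set has $\gamma$-measure at most $C\eta$. Take $\eta=n^{-1/2+\delta}$. By (11) with $q$ large, $P(|J^{-1}R_n|>\eta\sqrt n)\le Cn^{-1/2}$. Adding the three errors proves the claim. □

## IV. HMMs and AR Models With Markov Regime

Return to the model of Section II-A. Let $G_0$ be a closed ball centered at $\varphi^*$, and assume the following.

C1) On a neighborhood of $G_0$, the entries $a_{ij}(\varphi)$ and the densities $f_i(z;\varphi)$ are positive and $C^3$ in $\varphi$. On $G_0$, the derivatives of $\log f_i(z;\cdot)$ of orders one to three are bounded by $C(1+|z|)^{\kappa_0}$ for some $\kappa_0\ge0$.

C2) The chain $Q_t=(X_t,Z_t)$ is stationary, with law $\pi$ and kernel $\mathsf P$ satisfying
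$$\int\|\mathsf P^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)\le C\rho^k.$$
The variable $Y_t$ has moments of all orders.

C3) The Fisher information $J$, that is, the Hessian of the Kullback–Leibler information at $\varphi^*$, is nonsingular.

*Example 4.1:* Consider Gaussian innovations with positive variances. Suppose the parametrization is smooth, the transition probabilities are positive, and the regression functions are bounded, with parameter derivatives of polynomial growth. Then C1) holds, and C2) follows from Doeblin's condition. This covers Gaussian HMMs and the nonlinear example of [12]. Linear switching models with power-law tails do not satisfy C2).

For $\psi_1,\dots,\psi_t\in G_0$, let $\Lambda_t=\Lambda(Z_t,u_t;\psi_t)$, where the filter uses $\psi_k$ at time $k$. Write $\partial_k$ for differentiation in $\psi_k$, and put $\omega_k=(1+|Z_k|)^{\kappa_0}$. The next proof uses the conditional mixing argument of [7].

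*Lemma 4.2:* Under C1), for $1\le j\le3$ and $k_1,\dots,k_j\le t$,
$$
|\partial_{k_1}\cdots\partial_{k_j}\Lambda_t|\le C\rho^{\,t-\min_i k_i}\,\omega_{k_1}\cdots\omega_{k_j}. \tag{13}
$$
Suppose that at one time $k_0<t$ the transition matrix is replaced by $(1-\tau)A(\psi_{k_0})+\tau\mathbf 1\mathbf 1'/r$, with $0\le\tau\le1$. Then (13) holds with an additional derivative in $\tau$, and with $k_0$ included in the minimum.

*Proof:* Let $a_0=\min_{i,j}\min_{G_0}a_{ij}>0$. The vector $u_t$ is the law of $x_t$ under the probability on $\{1,\dots,r\}^t$ proportional to $\exp\sum_{k<t}H_k$, where
$$H_k=\log f_{x_k}(Z_k;\psi_k)+\log a_{x_kx_{k+1}}(\psi_k).$$
Under this probability, $\{x_k\}$ is an inhomogeneous Markov chain. For suitable positive backward weights $b$, its transition probabilities are
$$
\frac{a_{ij}b(j)}{\sum_l a_{il}b(l)}\ge a_0\frac{b(j)}{\sum_l b(l)}. \tag{14}
$$
Thus the joint law of two blocks separated by $g$ transitions is within $2(1-a_0)^g$, in total variation, of the product of their laws.

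Each required derivative of $u_t(i)$ is a finite sum of joint cumulants of $1\{x_t=i\}$ and at most four derivatives of the $H_k$. Such a derivative depends only on $(x_k,x_{k+1})$ and is bounded by $C\omega_k$. The derivative in $\tau$ alone is bounded by $C$.

Order the times involved, including $t$. Two consecutive times differ by at least $(t-\min_i k_i)/4$. A joint cumulant is a fixed polynomial in mixed moments, and it vanishes if the variables on the two sides of this gap are independent. This proves the stated bounds for derivatives of $u_t$.

Finally, $u_t(i)\ge a_0$, so $f_i/f'u_t\le1/a_0$. Hence the derivatives of $\Lambda$ in $u$ are bounded, and each derivative in $\psi_t$ contributes at most a factor $C\omega_t$. The chain rule completes the proof. □

*Theorem 4.3:* Assume C1)–C3), and let $\lambda$ be half the smallest eigenvalue of $J$. There is $\varrho>0$ with the following property. Let $G$ be a compact convex neighborhood of $\varphi^*$ contained in the ball of radius $\varrho$ about $\varphi^*$. Run (1) and (2) with the gains (4) and $c\ge8/\lambda$. If $\hat\varphi_n$ maximizes the likelihood over $G$, then
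$$
\|\bar\varphi_n-\hat\varphi_n\|_q\le C_q\frac{\log n}{n},\qquad n\ge2,\quad q\ge2 .
$$

*Proof:* We verify A1)–A3) with $\mathcal F_t=\sigma(Q_0,\dots,Q_t)$.

*Condition A3).* By (1) and the chain rule,
$$S_t=\sum_{k\le t}\partial_k\Lambda_t(\varphi_1,\dots,\varphi_t),\qquad s_t(\varphi)=\sum_{k\le t}\partial_k\Lambda_t(\varphi,\dots,\varphi).$$
Hence (13) gives
$$
|S_t-s_t(\varphi_t)|\le C\sum_{k,l\le t}\rho^{\,t-\min(k,l)}\omega_k\omega_l\,|\varphi_k-\varphi_t|.
$$
Apply Hölder's inequality and write $\varphi_t-\varphi_k$ as a sum of increments. This proves A3), with a larger $\rho<1$.

*Condition A2).* By (13), $|s_t|_{G_0}=O_*(1)$. For $0\le m<t$, let $s_{t,m}$ be the score when the filter is restarted from the uniform law at time $t-m$. Thus $s_{t,t-1}=s_t$. For smaller $m$, integrate over $\tau$ in Lemma 4.2 with $k_0=t-m-1$. This gives
$$|s_t-s_{t,m}|_{G_0}=O_*(\rho^m).$$
By stationarity, $h_m=Es_{t,m}$ does not depend on $t$. It therefore converges geometrically in $C^2(G_0)$ to a limit $h$.

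Given $k\le t$, put $m=\lfloor k/2\rfloor$ and $\delta=\|\mathsf P^{k-m}(Q_{t-k},\cdot)-\pi\|_{\rm TV}\le2$. The field $s_{t,m}$ depends only on $Q_{t-m},\dots,Q_t$. The Markov property and the Cauchy–Schwarz inequality give
$$
|E_{t-k}s_{t,m}-h_m|_G\le\delta^{1/2}\big(E_{t-k}|s_{t,m}|_G^2+E|s_{t,m}|_G^2\big)^{1/2}.
$$
By C2), every $L^q$ norm of the right side decays geometrically in $k$. This proves A2).

*Condition A1).* The Kullback–Leibler information
$$K(\varphi)=\lim_tE\big[\Lambda_t(\varphi^*,\dots,\varphi^*)-\Lambda_t(\varphi,\dots,\varphi)\big]$$
has gradient $-h$. The true predictive density is produced by the filter at $\varphi^*$ with a different initial law. By (14), changing the initial law changes $\Lambda_t$ by $O(\rho^t)$. Jensen's inequality therefore gives $K\ge0=K(\varphi^*)$.

Thus $h(\varphi^*)=0$, and $J=-\nabla h(\varphi^*)$ is positive definite by C3). Condition A1) follows for small $\varrho$. Now apply Corollary 3.5. □

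*Remark 4.4:* The set $G$ can be selected from the data. Suppose the maximum-likelihood estimate over the full parameter set is consistent once the states are labeled; see [7] for conditions. Compute it from the first $m_n$ observations, where $m_n\to\infty$ arbitrarily slowly. Round it to a fixed grid with covering radius $\varrho/8$, and let $G$ be the ball of radius $\varrho/2$ about that grid point. Then start (2) at the center, beginning with the stored observations.

With probability tending to one, $G$ is one of finitely many balls covered by Theorem 4.3, and it contains the global maximizer at time $n$. A union bound shows that $\bar\varphi_n$ is within $O_P((\log n)/n)$ of that maximizer.

## V. Mean-Square Error

Theorem 3.4 bounds the cross term $E[\Xi_nR_n']$ only by $C\sqrt n\log n$. For independent data we now reduce this to $C\log n$. The additional condition is as follows.

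A4) The data are independent, $h\in C^3(G)$, and $\langle h(\varphi)-h(\psi),\varphi-\psi\rangle\le-\lambda|\varphi-\psi|^2$ on $G$.

*Theorem 5.1:* Assume A1) and A4), and use the gains (4). With $\Sigma=Es_1(\varphi^*)s_1(\varphi^*)'$,
$$
E[\Xi_nR_n']=O(\log n),\qquad
E[\bar e_n\bar e_n']=\frac{J^{-1}\Sigma(J^{-1})'}{n}+O\Big(\frac{(\log n)^2}{n^2}\Big). \tag{15}
$$
Moreover, if $g\in C^3(G)$ is real-valued and $g(\varphi^*)=0$, $\nabla g(\varphi^*)=0$, then
$$
E\Big[\Xi_n\sum_{t\le n}g(\varphi_t)\Big]=O(\log n). \tag{16}
$$

*Proof:* Let $\zeta_t$ be a fixed coordinate of $s_t(\varphi^*)$, and put $\zeta=\sum_{t\le n}\zeta_t$. Take independent copies $s_k^\circ$ of the fields, with corresponding coordinates $\zeta_k^\circ$. For a function $F$ of $s_1,\dots,s_n$, let $\Delta_kF$ be its change when $s_k$ is replaced by $s_k^\circ$. Define
$$\dot F=\sum_kE^\circ[\zeta_k^\circ\Delta_kF],$$
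where $E^\circ$ integrates over the copies. Since $E\zeta_k^\circ=0$,
$$
E\dot F=E[\zeta F],\qquad \|\dot F\|_q\le C\sum_k\|\Delta_kF\|_q. \tag{17}
$$

*Step 1: Influence of one observation.* Put $\delta_{t,k}=\|\Delta_k\varphi_t\|_q$. This is zero for $k\ge t$, and
$$\delta_{t+1,t}\le\|\Delta_t\tilde\varphi_{t+1}\|_q\le C\varepsilon_t.$$
For $k<t$, the field $s_t$ is independent of both versions of $\varphi_t$. Thus (6), (7), and A4) give
$$
\delta_{t+1,k}\le\|\Delta_k\tilde\varphi_{t+1}\|_q
\le(1-\lambda\varepsilon_t+C\varepsilon_t^2)\delta_{t,k}+\frac{2\varepsilon_t}{c}(\delta_{t,k}+\bar\delta_{t-1,k}), \tag{18}
$$
where the bar averages the first index.

Let $B_t$ be the larger of $\max_{u\le t}\sum_k\delta_{u,k}$ and a sufficiently large constant. Summing over $k$ gives
$$\sum_k\delta_{t+1,k}\le(1-\lambda\varepsilon_t/2+C\varepsilon_t^2)B_t+C\varepsilon_t\le(1+C\varepsilon_t^2)B_t.$$
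Since $\sum_{t\le n}\varepsilon_t^2\le C$, the sequence $B_t$ is bounded for $t\le n+1$. By (18) and Minkowski's inequality, $b_t=(\sum_k\delta_{t,k}^2)^{1/2}$ then satisfies (10). Consequently,
$$
\sum_k\delta_{t,k}\le C,\qquad \sum_k\|\Delta_k\tilde\varphi_{t+1}\|_q\le C,\qquad \sum_k\delta_{t,k}^2\le C\varepsilon_t. \tag{19}
$$
In particular, $\dot\varphi_t=O_*(1)$. Since $\varepsilon_n=c$, also $\dot T_n=O_*(1)$.

The map $\Pi_G-I$ is Lipschitz and vanishes on $G$. Hence $|\Delta_kM_t|\le C|\Delta_k\tilde\varphi_{t+1}|/\varepsilon_t$, and $\Delta_kM_t=0$ unless one version of $\tilde\varphi_{t+1}$ lies outside $G$. Lemma 3.3, (19), and Hölder's inequality give $\dot M_t=O_*(\varepsilon_t^2)$.

*Step 2: The variable $\dot\varphi_t$ is nearly deterministic.* Let $\Gamma(\varphi)=E[\zeta_1s_1(\varphi)]$, a $C^2$ function. Apply Taylor's formula and (19) to the terms of $\dot S_t$ with $k<t$. The term with $k=t$ equals $\Gamma(\varphi_t)$. Therefore
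$$
\dot S_t=\nabla s_t(\varphi_t)\dot\varphi_t+\Gamma(\varphi_t)+O_*(\varepsilon_t).
$$
Put $v=J^{-1}\Gamma(\varphi^*)$ and $y_t=\dot\varphi_t-v$. By (6) and Lemma 3.3,
$$
y_{t+1}=(I-\varepsilon_tJ)y_t+\beta_t(y_t-\bar y_{t-1})+\varepsilon_t\big(\nabla s_t(\varphi^*)+J\big)\dot\varphi_t+O_*(\varepsilon_t^{3/2}).
$$
The third term is a martingale difference of size $O_*(\varepsilon_t)$. Thus the bounded sequence $\|y_t\|_2$ satisfies (10), and
$$
\|\dot\varphi_t-v\|_2\le C\sqrt{\varepsilon_t}. \tag{20}
$$

*Step 3: The cross terms.* By (17), (19), (20), and Taylor's formula,
$$
E[\zeta g(\varphi_t)]=E[\nabla g(\varphi_t)\dot\varphi_t]+O(\varepsilon_t)=v'\nabla^2g(\varphi^*)\,Ee_t+O(\varepsilon_t).
$$
Theorem 3.4 gives $\sum_{t\le n}Ee_t=J^{-1}ER_n=O(\log n)$. Summing over $t$ proves (16).

For independent data, (12) holds with $m_t=s_t-h$ and without its final error term. Multiply it by $\zeta$ and take expectations. The first sum contributes $O(\log n)$ by (16). By orthogonality of martingale differences, the second contributes
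$$
\sum_tE[\Gamma(\varphi_t)-\Gamma(\varphi^*)]=\nabla\Gamma(\varphi^*)\sum_tEe_t+O\Big(\sum_t\varepsilon_t\Big)=O(\log n).
$$
The terms $\sum_tM_t$ and $T_n$ contribute $O(1)$ by Step 1. This proves the first part of (15). The second follows from $nJ\bar e_n=\Xi_n+R_n$ and (11). □

## VI. Minimax Remainder and Deficiency

We now ask whether any other sequential procedure can do better. Consider the classical scalar problem. At time $t$, a procedure chooses $x_t\in\mathbb R$ using past observations and independent randomization. It then observes
$$S_t=h(x_t)+\xi_t,$$
where the $\xi_t$ are independent standard normal variables. After $n$ observations it reports an estimate $\hat\theta$ of the root $\theta$ of $h$. The procedure knows $n$, and its memory and computation are unrestricted.

For an integer $\nu\ge2$, let $\mathcal H_\nu$ consist of the functions $h\in C^\nu(\mathbb R)$ with
$$
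|\theta|\le\tfrac12,\qquad -2\le h'\le-\tfrac12,\qquad |h^{(j)}|\le1\quad(2\le j\le\nu).
$$
In this section primes denote derivatives. Put $J=-h'(\theta)$, $\Xi_n=\sum_{t\le n}\xi_t$, and $R=nJ(\hat\theta-\theta)-\Xi_n$. Define
$$
\mathcal R_n=\inf\,\sup_{h\in\mathcal H_\nu}E_hR^2,\qquad
\mathcal D_n=\inf\,\sup_{h\in\mathcal H_\nu}\big\{n^2J^2E_h(\hat\theta-\theta)^2-n\big\},
$$
where the infima are over all procedures.

A mean-square error $1/(J^2(n-k))$, with $k=o(n)$, makes the expression in braces asymptotic to $k$. Thus $\mathcal D_n$ counts wasted observations, and is a deficiency in the sense of Hodges and Lehmann [10]. The off-line estimate, which is the root of $h+\Xi_n/n$, has $R=O_*(1)$ by Taylor's formula. Hence $\sqrt{\mathcal R_n}/n$ also measures the smallest attainable distance from it.

*Theorem 6.1:* Fix an integer $\nu\ge2$ and put $L=(\log n)^{\nu/(\nu-1)}$. There are positive constants $c_\nu$ and $C_\nu$ such that, for all large $n$,
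$$
c_\nu L\le\mathcal R_n\le C_\nu L,\qquad \mathcal D_n\ge c_\nu L .
$$
If $\nu\ge3$, then also $\mathcal D_n\le C_\nu L$. For $\nu=2$, algorithm (2) with the gains (4) attains the order of $\mathcal R_n$.

Both halves of the proof use the scale $D=L^{-1/(2\nu)}$, which satisfies
$$
D^{-\nu}=D^{\nu-2}\log n=\sqrt L. \tag{21}
$$

### A. Lower Bounds

*Step 1: A prior.* With $y=x/D$, consider
$$
h(x)=\mu-x+D^\nu\,\frac{ay^2+by}{1+y^2},\qquad |\mu|\le D/4,\quad |a|,|b|\le\alpha .
$$
Choose $\alpha=\alpha(\nu)>0$ so that the fraction and its first $\nu$ derivatives in $y$ are bounded by $1/4$. Then $h\in\mathcal H_\nu$, and $y_0=\theta/D$ satisfies $|y_0|\le1/2$.

Give $\mu,a,b$ independent cosine-squared densities on their intervals, and call the joint density $\varpi$. It vanishes on the boundary. Its Fisher informations are $C/D^2$ for $\mu$ and $C$ for $a$ and $b$. Expectations in this subsection include the prior. We may assume $ER^2<\infty$, since otherwise both lower bounds are trivial.

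We integrate by parts in the parameters, holding the observations and the randomization fixed. The points $x_t$ and the estimate $\hat\theta$ are then fixed, whereas $\xi_t=S_t-h(x_t)$ varies. The joint density is proportional to $\varpi\exp(-\sum_t\xi_t^2/2)$. The parameter derivatives of $R$ are bounded by $C(|R|+|\Xi_n|+n)$, so all integrals below converge absolutely.

*Step 2: The design cannot stay at the root.* Let $\chi$ be truncation to $[-\delta,\delta]$. We have $\partial_\mu\theta=1/J$. Integrating by parts in $\mu$, using only the first $t-1$ observations, gives
$$
E\big[J^{-1}1\{|\theta-x_t|<\delta\}\big]=-E\big[\chi(\theta-x_t)(\Xi_{t-1}+\partial_\mu\log\varpi)\big]\le\delta\,(\sqrt t+C/D).
$$
For large $n$ and $\sqrt n\le t\le n$, we have $C/D\le\sqrt t$. Since $J\le2$,
$$
P\Big(|x_t-\theta|\ge\frac1{8\sqrt t}\Big)\ge\frac12. \tag{22}
$$

*Step 3: A variation that fixes the root and its slope.* Consider the vector field
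$$
\mathcal X=D^\nu y_0^2\,\partial_\mu+(1-y_0^2)\,\partial_a-2y_0\,\partial_b .
$$
It satisfies
$$
\mathcal Xh(x)=g(x):=D^\nu\frac{(y-y_0)^2}{1+y^2},\qquad
\frac{D^\nu}{4}\min\{(y-y_0)^2,1\}\le g(x)\le2D^\nu. \tag{23}
$$
Since $g(\theta)=g'(\theta)=0$, we have $\mathcal X\theta=\mathcal XJ=0$. Consequently,
$$\mathcal XR=B:=\sum_{t\le n}g(x_t).$$
The derivative of $y_0$ in any parameter equals the corresponding derivative of $h$ at $\theta$, divided by $DJ$. Therefore
$$
\operatorname{div}\mathcal X=\frac{2D^\nu y_0}{DJ}\Big(1-\frac{y_0^2}{1+y_0^2}-\frac1{1+y_0^2}\Big)=0 .
$$

Put $U_t=2D^\nu\sum_{k\le t}g(x_k)$. It depends on the parameters only through $\theta$, so $\mathcal XU_n=0$. Integration by parts gives
$$
E\frac{B}{1+U_n}=-E\Big[R\;\frac{\mathcal X\log\varpi+\sum_t\xi_tg(x_t)}{1+U_n}\Big]. \tag{24}
$$
Here $\|\mathcal X\log\varpi\|_2\le C$.

Given the parameters, $N_j=\sum_{t\le j}\xi_tg(x_t)/(1+U_t)$ is a martingale. By (23), $g(x_t)^2\le U_t-U_{t-1}$, so
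$$EN_n^2\le\int_0^\infty(1+u)^{-2}\,du=1.$$
Summation by parts gives
$$\Big|\sum_t\xi_tg(x_t)\Big|\le2(1+U_n)\max_j|N_j|.$$
Doob's inequality and (24) now yield
$$
E\frac{B}{1+2D^\nu B}\le C\|R\|_2. \tag{25}
$$

*Step 4: The remainder.* Consider
$$\sum_{\sqrt n\le t\le n}t^{-1}\,1\{|x_t-\theta|\ge1/(8\sqrt t)\}.$$
By (22), its mean is at least half its largest possible value. It is therefore at least a quarter of that value with probability at least $1/3$. On this event, (21) and (23) give
$$B\ge C^{-1}D^{\nu-2}\log n=C^{-1}D^{-\nu}.$$
The integrand in (25) is increasing in $B$. Hence
$$
\|R\|_2\ge C^{-1}D^{-\nu}=C^{-1}\sqrt L. \tag{26}
$$
This proves the lower bound for $\mathcal R_n$.

*Step 5: The deficiency.* Since $\partial_\mu\Xi_n=-n$ and $\partial_\mu J=-h''(\theta)/J$, we have
$$\partial_\mu R=-(R+\Xi_n)\,h''(\theta)/J^2.$$
The sum $\Xi_n$ is centered and independent of the parameters. Integration by parts in $\mu$ therefore gives
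$$
E[R\,\Xi_n]=E\big[R\,h''(\theta)/J^2\big]-E[R\,\partial_\mu\log\varpi].
$$
Thus $|E[R\,\Xi_n]|\le C\|R\|_2/D$. Since $\nu\ge2$ and $D\to0$, (26) shows that this is at most $ER^2/4$ for large $n$. It follows that
$$
E\big[n^2J^2(\hat\theta-\theta)^2\big]-n=ER^2+2E[R\,\Xi_n]\ge\tfrac12ER^2\ge c_\nu L .
$$
This proves the lower bound for $\mathcal D_n$.

### B. Upper Bounds

Take $G=[-1,1]$, $\varphi_1=0$, $\lambda=1/2$, and $c=16$. The constants of Section III are then uniform over $\mathcal H_\nu$. So are those of Section V when $\nu\ge3$. For $\nu=2$, Theorem 3.4 gives the required bound.

Let $\nu\ge3$. We spend $O(L)$ observations to estimate $\kappa=h''(\theta)/(2J)$, and then remove the leading term of (12).

*Step 1: Calibration.* Put $k=\lceil L\rceil$. Run (2) for $k$ steps with $\ell_t=t$. By Lemma 3.3, its last iterate $x^\circ$ satisfies $x^\circ-\theta=O_*(D^\nu)$.

Take $k$ observations at each of the points $x^\circ+jD$, $0\le j<\nu$. Interpolate their means by a polynomial $P$ of degree at most $\nu-1$. At each point, the mean differs by $O_*(D^\nu)$ from the Taylor polynomial of $h$ of degree $\nu-1$ at $x^\circ$. Hence
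$$P^{(i)}(x^\circ)-h^{(i)}(\theta)=O_*(D^{\nu-i}),\qquad i=1,2.$$
Truncate $-P'(x^\circ)$ to $[1/2,2]$ and $P''(x^\circ)$ to $[-1,1]$. Substituting these for $J$ and $h''(\theta)$ gives a bounded estimate
$$\hat\kappa=\kappa+O_*(D^{\nu-2}).$$

*Step 2: The corrected estimate.* Restart (2) from $0$ on the remaining $N=n-(\nu+1)k$ observations, with the gains (4) for horizon $N$. This run is independent of $\hat\kappa$. From now on, $\varphi_t$, $e_t$, $\Xi_N$, and $R_N$ refer to it. Report
$$
\hat\theta=\bar\varphi_N-\frac{\hat\kappa W}{N},\qquad
W=\sum_{t\le N}(\varphi_t-\bar\varphi_N)^2=\sum_{t\le N}e_t^2-N\bar e_N^2 .
$$
The statistic $W$ can be computed recursively. By Lemma 3.3 and Theorem 3.4, $W=O_*(\log n)$ and $N\bar e_N^2=O_*(1)$.

For additive noise, (3) gives exactly
$$R_N=\sum_t[h(\varphi_t)+Je_t]+\sum_tM_t-T_N.$$
Since $\sum_{t\le N}\varepsilon_t^{3/2}\le C$, Taylor's formula yields $R_N=J\kappa W+O_*(1)$. By (21),
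$$
R^\sharp:=NJ(\hat\theta-\theta)-\Xi_N=R_N-J\hat\kappa W=O_*(1+D^{\nu-2}\log n)=O_*(\sqrt L).
$$
The noise in the calibration observations sums to $O_*(\sqrt L)$, and $(n/N-1)\Xi_N=O_*(1)$. Thus $R=O_*(\sqrt L)$, which proves $\mathcal R_n\le C_\nu L$.

*Step 3: Its mean-square error.* By Theorem 5.1, both $E[\Xi_NR_N]$ and $E[\Xi_N\sum_te_t^2]$ are $O(\log n)$. Since $E\Xi_N^3=0$, we also have
$$
E[\Xi_N\,N\bar e_N^2]=\frac{E[\Xi_N(\Xi_N+R_N)^2]}{NJ^2}=O(\log n).
$$
Independence of $\hat\kappa$ now gives $E[\Xi_NR^\sharp]=O(\log n)$. Therefore
$$
n^2J^2E(\hat\theta-\theta)^2-n=\frac{n^2}{N^2}\big(N+O(L)\big)-n=O(L).
$$
This completes the proof of Theorem 6.1. □

## VII. Conclusion and Extensions

Averaging the observations makes the accumulated score a state variable, which the algorithm can steer to order one at a prescribed time. Under A1)–A3), one pass with one score evaluation per observation then reproduces the off-line estimate to order $(\log n)/n$. This includes RMLE near the true parameter under C1)–C3). In scalar Gaussian root finding, that order is optimal with two bounded derivatives. With $\nu\ge3$ bounded derivatives, a curvature correction attains the minimax deficiency, of order $(\log n)^{\nu/(\nu-1)}$.

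The lower bounds concern procedures that see only one noisy value of an unknown mean field per step. They do not cover algorithms that use second derivatives of a known likelihood or evaluate an observation repeatedly. We have not proved the mean-square expansion (15) for the dependent scores of an HMM. That extension, and the sharp constants in Theorem 6.1, are left open.
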